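\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\G}{\mathcal G}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title[Selection bias and measurement error in case counts]
{Separating selection bias from measurement error in case count data:
a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Prevalence estimates built from diagnostic tests are affected both by who is
tested and by errors in the test. Dempsey (2023) expresses the resulting error as
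Meng's three-factor product multiplied by a fourth factor for imperfect testing.
We show that this decomposition is false as stated, whether it is read exactly,
in expectation, or in the large-population limit. The correct fourth factor is
one, and test error enters as a separate term with mean zero. A proof of a few
lines establishes this for the unweighted, weighted and doubly robust estimators
at once, under arbitrary selection. We then show that the convergence rate stated
for the estimators with fitted weights also fails, and prove a replacement. The
qualitative conclusion for Indiana, that a large volume of self-selected tests is
worth only a small random sample, is unchanged.
\end{abstract}

\maketitle

\section{Introduction}

During the COVID-19 pandemic, the share of tests returning positive was widely
used as a stand-in for prevalence. The people tested were not a random sample,
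and the tests made mistakes. Meng \cite{Meng18} had shown that the error due to
selection alone is a product of three factors, measuring data quality, data
quantity and problem difficulty. The central result of Dempsey \cite{D} is a
version of this identity for imperfect tests. It contains a fourth factor $D_M$,
through which test error is said to amplify, dampen or reverse selection bias.

Our first aim is to give the simplest proof of this decomposition that we can.
The formula in \cite{D} cannot be proved as printed, because it is false;
Section~\ref{sec:published} gives a counterexample with 32 people. We prove the
corrected formula, Theorem~\ref{thm:main}, in the same generality. The idea is to
correct each test result \emph{before} averaging. A corrected result is the true
status plus centered noise, so a single covariance calculation suffices. It
replaces the infinite recursion of estimators, the second correlation
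coefficient, and the three separate derivations in Appendices C--E of \cite{D}.

Our second aim is to settle the two asymptotic statements of \cite{D}, its
Lemmas 4.1 and 4.2. They assert that pooling over time yields a rate governed by
the pooled sample size. This also fails. Lemma~\ref{lem:asym} gives a valid rate
and variance expansion for both estimators, with one proof.

\begin{remark}[Scope]
No statement in \cite{D} is labelled a theorem. We take its main theorem to be
the decomposition (3.1), with the extensions (4.4) and (4.6), and refer to these
as D(3.1), D(4.4) and D(4.6). Numbering follows the arXiv version that carries the
journal title; we have not compared it with the typeset article. Our proofs use
no result from \cite{D}.
\end{remark}

\subsection{Related work}

Both ingredients of Theorem~\ref{thm:main} are known. The affine correction for
sensitivity and specificity is the estimator of Rogan and Gladen \cite{RG}; the
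calculation of means behind it is also recorded in Appendix C.2 of \cite{D}. The
covariance identity and its weighted form are due to Meng \cite{Meng18}, who
later used the same identity to study doubly robust estimation \cite{Meng22}.
Reinhart and Tibshirani \cite{RT} stress that it does not apply directly to
mismeasured outcomes.

The closest results we know concern particular sampling schemes. B\"ottcher,
D'Orsogna and Chou \cite[eq.~(2.21)]{BDC} compute the mean and variance of the
number of positive tests in a parametric model of biased testing. Their mean
agrees with Theorem~\ref{thm:main}, and hence not with D(3.1). Ge et al.\
\cite{Ge} isolate the extra variance due to misclassification under simple random
sampling from a finite population. Our contribution is to refute D(3.1) and to
observe that these known ingredients give its replacement immediately. We are not
aware of an earlier correction.

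The pseudo-likelihood for selection propensities, and its linearization at a
single time with perfect tests, come from Chen, Li and Wu \cite{CLW}. Our
asymptotic proof uses two standard devices: locating a maximizer by concavity, as
in Hjort and Pollard \cite{HP}, and expanding the variance of a bounded function
of sample means, as in Cram\'er \cite[\S27.7]{Cramer}. Both arguments are written
out in full.

\section{Testing model and estimators}

\subsection{Diagnostic testing}

Individual $j\in\{1,\dots,N\}$ has a fixed infection status $Y_j\in\{0,1\}$, and
$I_j\in\{0,1\}$ records whether $j$ is tested. For vectors in $\mathbb R^N$, the
mean $\bar u$, standard deviation $\sigma_u$, covariance $\cov(u,v)$ and
correlation $\rho_{u,v}$ are taken over the population, with divisor $N$.
Products of vectors are componentwise. Put $n=\sum_jI_j$ and $f=n/N$, and assume
$0<f<1$ and $0<\bar Y<1$. The fractions tested among the infected and the
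uninfected are $f_1$ and $f_0$, and $\Delta=f_1-f_0$.

Let $a$ and $b$ be the false positive and false negative rates, with
$c=1-a-b>0$. Let $Y_j^\star$ be the test result, and let $\G$ denote the
selection together with any auxiliary data. To say that the tests have these
error rates means that, for each tested individual,
\begin{equation}\label{eq:model}
\pr(Y_j^\star=1\mid\G)=a+cY_j .
\end{equation}
This is the model of \cite{D}, which applies the rates $a,b$ within the tested
group in its Appendix C.3. Selection may depend on infection status in any way.
Define the corrected result and its error by
\[
U_j=\frac{Y_j^\star-a}{c},\qquad \varepsilon_j=U_j-Y_j .
\]

\subsection{Three estimators}

Let $W_j>0$ be weights and $m_j$ predictions of $Y_j$, both determined by $\G$.
Neither needs to come from a correct model. Set
\begin{equation}\label{eq:est}
\hat y=\bar m+\frac{\sum_jI_jW_j(U_j-m_j)}{\sum_jI_jW_j}.
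\end{equation}
This is the doubly robust estimator of D(4.6). With $m=0$ it is the inverse
probability weighted (IPW) estimator of D(4.4). With $m=0$ and $W=1$ it is the
estimator $\tilde y=(\bar y^\star-a)/c$ of D(3.1), where $\bar y^\star$ is the
proportion of positive tests. We write $CV_W$ for the coefficient of variation of
the weights among those tested, with divisor $n$.

\section{Analysis of the estimation error}

\subsection{Imperfect testing}

The following theorem replaces all three decompositions.

\begin{theorem}[Error decomposition]\label{thm:main}
For every selection and every set of test results,
\begin{equation}\label{eq:main}
\hat y-\bar Y=
\underbrace{\rho_{IW,\,Y-m}\times\sqrt{\frac{1-f+CV_W^2}{f}}\times\sigma_{Y-m}}_{B}
\;+\;\underbrace{\frac{\sum_jI_jW_j\varepsilon_j}{\sum_jI_jW_j}}_{\xi},
\end{equation}
where $B=0$ if $Y-m$ is constant. Under \eqref{eq:model}, $E(\xi\mid\G)=0$, so
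the conditional bias is exactly $B$. If the test results are also independent
given $\G$, then
\[
\var(\xi\mid\G)=\frac{\sum_jI_jW_j^2v_j}{(\sum_jI_jW_j)^2},
\qquad v_j=\frac{b(1-b)Y_j+a(1-a)(1-Y_j)}{c^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. In the unweighted case,
$\cov(I,Y)=\Delta\bar Y(1-\bar Y)$, and so
\begin{equation}\label{eq:plain}
E(\tilde y-\bar Y\mid\G)=B=\rho_{I,Y}\sqrt{\frac{1-f}{f}}\,\sigma_Y
=\frac{\Delta\,\bar Y(1-\bar Y)}{f}.
\end{equation}
After correction, the bias does not involve the error rates at all.

\begin{remark}[The uncorrected rate]
Since $\bar y^\star=a+c\tilde y$, the raw positivity rate has conditional bias
$cB+a-(a+b)\bar Y$. This can differ from $B$ in size and in sign. The qualitative
warning in \cite{D} is therefore valid for $\bar y^\star$, though not for
$\tilde y$.
\end{remark}

\subsection{The published adjustment}\label{sec:published}

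Formula D(3.1) states that $\tilde y-\bar Y=B\times D_M$, with $B$ as in
\eqref{eq:plain} and
\begin{equation}\label{eq:DM}
D_M=\frac1c\left[1-\Delta\,\frac{\bar Y}{1-\bar Y}\,
\frac{a(1-\bar Y)+b\bar Y}{f}\right].
\end{equation}
Consider $a=b=1/4$ and the following population of $32$.
\begin{center}
\smallskip
\begin{tabular}{l|ccc}
 & Individuals & Tested & Positive results\\ \hline
Infected & 16 & 12 & 9\\
Uninfected & 16 & 4 & 1
\end{tabular}
\smallskip
\end{center}
In both rows exactly a quarter of the results are wrong, so $\xi=0$. Directly,
$\tilde y=(10/16-1/4)/(1/2)=3/4$, and the error is $1/4$. Here
$\bar Y=f=\Delta=1/2$, which gives $B=1/4$ and $D_M=3/2$. Thus D(3.1) gives
$3/8$. With unit weights and zero predictions, D(4.4) also gives $3/8$, while
D(4.6), which lacks the factor $1/c$, gives $3/16$. All three are wrong.

Averaging over test results does not help, as the mean error is again $1/4$.
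Nor does a large population, since replicating the table changes none of these
values. In fact the formula fails throughout the range of practical interest.

\begin{proposition}\label{prop:false}
Suppose $\bar Y\le1/2$, $f_0>0$ and $a+b>0$. Then $D_M>1$. Consequently
$BD_M\ne E(\tilde y-\bar Y\mid\G)$ whenever $\Delta\ne0$.
\end{proposition}

Appendix~\ref{app:false} gives the proof and locates the two miscalculated
covariances from which $D_M$ arises.

\subsection{Effective sample size and rates of change}

Fix $n$. A simple random sample of size $s$ with perfect tests has mean squared
error $\sigma_Y^2(N-s)/\{s(N-1)\}$. The effective sample size $n_{\rm eff}$ is the
real $s$ at which this equals the mean squared error of $\tilde y$. By
Theorem~\ref{thm:main}, the latter is $EB^2+E\xi^2\ge EB^2$. If
$n_{\rm eff}\ge1$, then $\sigma_Y^2/n_{\rm eff}\ge EB^2$, that is,
\begin{equation}\label{eq:neff}
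n_{\rm eff}\le\frac{f}{1-f}\times\frac{1}{E\rho_{I,Y}^2}.
\end{equation}
The bound in \cite{D} has $E(\rho_{I,Y}^2D_M^2)$ in the denominator, and it can
fail. With the selection in the table and independent tests, the mean squared
error is $1/16+3/64=7/64$. Hence $n_{\rm eff}=512/233>2$, whereas that bound is
$16/9$.

Ratios over time need no Taylor approximation. Put
$\delta_t=(B_t+\xi_t)/\bar Y_t$, so that $\tilde y_t=\bar Y_t(1+\delta_t)$.
Whenever $\tilde y_{t-1}\neq0$,
\[
\frac{\tilde y_t}{\tilde y_{t-1}}-\frac{\bar Y_t}{\bar Y_{t-1}}
=\frac{\bar Y_t}{\bar Y_{t-1}}\times\frac{\delta_t-\delta_{t-1}}{1+\delta_{t-1}}.
\]

\section{Prevalence estimation with fitted weights}

\subsection{Time-varying propensities}

Suppose now that data arrive at times $l=1,\dots,L$, one of which is the target
time $t$. Quantities with no time index refer to time $t$. Let $K_l\ge0$ be the
kernel weight of time $l$, let $k_l=K_l/\sum_{l'}K_{l'}$, and write
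$\av{g}=\sum_lk_l\sum_jg_{jl}$. At each time there is also a probability sample.
Let $d_{jl}$ be the reciprocal of the inclusion probability of $j$ if $j$ is in
that sample, and zero otherwise.

For covariates $X_{jl}$ of fixed dimension, put
$\pi_{jl}(\theta)=\expit(X_{jl}^\top\theta)$. The pseudo-likelihood estimate
$\hat\theta$ solves $\av{\{I-d\,\pi(\theta)\}X}=0$, and
$W_j=1/\pi_j(\hat\theta)$. The error rates are estimated by proportions
$\hat a,\hat b$ from validation samples of sizes $n_a,n_b$. With
$\hat c=1-\hat a-\hat b$ and $\hat U_j=(Y_j^\star-\hat a)/\hat c$, the estimator is
\begin{equation}\label{eq:muhat}
\hat\mu=\frac{\av{dm}}{\av{d}}+\frac{\sum_jI_jW_j(\hat U_j-m_j)}{\sum_jI_jW_j}.
\end{equation}
Again $m=0$ gives the IPW estimator. So that its variance exists, we set
$\hat\mu=0$ when $\hat\theta$ or \eqref{eq:muhat} is not uniquely defined, and we
clip $\hat\mu$ to $[-1,2]$.

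\subsection{Asymptotics}

From here on, $n\in[1,N]$ is a nonrandom number giving the order of the sample
sizes at one time. Lemmas 4.1 and 4.2 of \cite{D} claim an error of order
$O_p(\bar n^{-1/2})$, where $\bar n=n\sum_lK_l$. Their proof assumes
$\sum_lK_l\to\infty$.

This rate is not attainable by \eqref{eq:muhat}. Take $X=1$, $m=0$, $a=b=1/4$ and
$\bar Y=1/2$ at all times. Test each person independently with probability $1/2$,
with independent test errors, and let $n=N/2$. The fitted weights are all equal,
so $\hat\mu$ reduces to $(\bar y^\star-\hat a)/\hat c$, which uses no tests from
other times. The variables $I_j(U_j-1/2)$ are independent and bounded, each has
variance $7/16$, and their means sum to zero. If $n_a/n$ and $n_b/n$ tend to
infinity, the central limit theorem gives
$\sqrt n\,(\hat\mu-\bar Y)\Rightarrow N(0,7/8)$. The error is therefore not
$O_p(\bar n^{-1/2})$.

For a valid statement, assume the following, with one constant $C\ge1$ along the
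whole sequence of populations. Here $\|\cdot\|_p$ is the $L^p$ norm.
\begin{enumerate}
\item[(A1)] The $X_{jl}$ and $m_{jl}$ are nonrandom and bounded by $C$, and
$c\ge1/C$.
\item[(A2)] For each $l$, the $I_{jl}$ are independent with means
$q_{jl}\le Cn/N$. For some $\theta_0$, the numbers $\pi_{jl}=\pi_{jl}(\theta_0)$
lie in $[n/(CN),\,Cn/N]$ and satisfy $\pi_{jt}=q_{jt}$. All eigenvalues of
$H=n^{-1}\av{\pi(1-\pi)XX^\top}$ are at least $1/C$.
\item[(A3)] For each $l$ and each nonrandom $g\in[-1,1]^N$,
$\|N^{-1}\sum_j(d_{jl}-1)g_j\|_4\le Cn^{-1/2}$.
\item[(A4)] Given $\G$, the test results at time $t$ are independent and satisfy
\eqref{eq:model}. The counts $n_a\hat a$ and $n_b\hat b$ are binomial with
parameters $(n_a,a)$ and $(n_b,b)$.
\end{enumerate}
No independence across times is required. Condition (A3) holds, for example,
under Poisson sampling with inclusion probabilities of order $n/N$; see
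\eqref{eq:fourth}. Define the smoothing bias and the rate by
\[
\beta=\bigl|n^{-1}\av{(q-\pi)X}\bigr|+\bigl|N^{-1}\av{m}-\bar m\bigr|,
\qquad r=n^{-1/2}+n_a^{-1/2}+n_b^{-1/2}+\beta .
\]
With $e_j=Y_j-m_j-(\bar Y-\bar m)$, put
\begin{align*}
T&=\frac1N\sum_j\frac{I_j(e_j+\varepsilon_j)}{\pi_j}, &
S&=\frac1n\av{(I-d\pi)X},\\
G&=\frac1N\sum_j(1-\pi_j)e_jX_j, &
Q&=\frac1N\av{d(m-\bar m)},
\end{align*}
and
\[
\Lambda=T-G^\top H^{-1}S+Q+\frac{\bar Y(\hat b-b)-(1-\bar Y)(\hat a-a)}{c}.
\]

\begin{lemma}[Rate and variance of both estimators]\label{lem:asym}
Under \textup{(A1)--(A4)}, $\|\Lambda\|_2=O(r)$ and
$\|\hat\mu-\bar Y-\Lambda\|_2=O(r^2)$. Hence, as $r\to0$,
\[
\hat\mu-\bar Y=O_p(r),\qquad \var(\hat\mu)=\var(\Lambda)+O(r^3).
\]
\end{lemma}

See Appendix~\ref{app:asym} for the proof. If $n_a$ and $n_b$ are at least of
order $n$ and $\beta=O(n^{-1/2})$, the error is $O_p(n^{-1/2})$ and the variance
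remainder is $O(n^{-3/2})$. These are the conclusions of \cite{D} with $n$ in
place of $\bar n$. They are also what one obtains by defining $\bar n$ with the
normalized weights $k_l$, as is done at one point in Appendix F of \cite{D}.

\begin{remark}[Assumptions]
Lemma~\ref{lem:asym} is a replacement proved under its own hypotheses. Bounded
covariates, fixed predictions and the fourth moment in (A3) are more restrictive
than the corresponding conditions of \cite{CLW}, which \cite{D} invokes.
Theorem~\ref{thm:main} needs none of them.
\end{remark}

\section{The Indiana calculations}

Write $M=f_1/f_0$ and treat it as fixed. By \eqref{eq:plain}, the bound
\eqref{eq:neff} equals
\[
\frac{\{1+(M-1)\bar Y\}^2}{(M-1)^2\,\bar Y(1-\bar Y)} .
\]
At the prevalence $\bar Y=0.0181$ used in \cite{D}, this is about $229$ for
$M=1.5$ and $1417$ for $M=1.2$. The values reported there are $168$ and $1025$.

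The odds of infection among the tested are $M$ times the odds in the population.
Neglecting $\xi$, the corrected positivity rate of $11.0\%$ therefore implies
$M\approx6.7$, compared with the reported $6.1$. The prevalence estimates
themselves do not use $D_M$ and are unaffected.

\section{Discussion}

\subsection*{Bias versus noise}
When the error rates are known and apply to the people actually tested, imperfect
testing adds variance to the corrected estimator and leaves its selection bias
alone. More tests reduce that variance. They do not reduce $B$ while $M$ stays
fixed, so the main message of \cite{D} about data quality stands.

\subsection*{Pooling over time}
Smoothing can improve the estimated propensities. The outcomes in
\eqref{eq:muhat} still come from a single time, and the error rates from the
validation samples. The corresponding terms of $\Lambda$ do not shrink as more
times are pooled.

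\appendix

\section{Technical details}

\subsection{Derivation of the error decomposition}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $A=IW$ and $R=Y-m$. Substituting $U-m=R+\varepsilon$ in \eqref{eq:est} gives
\[
\hat y-\bar Y-\xi=\frac{\overline{AR}}{\bar A}-\bar R=\frac{\cov(A,R)}{\bar A}
=\rho_{A,R}\times\frac{\sigma_A}{\bar A}\times\sigma_R .
\]
If $w$ is the mean weight among those tested, then $\bar A=fw$ and
$\overline{A^2}=fw^2(1+CV_W^2)$. So $\sigma_A^2/\bar A^2=(1+CV_W^2)/f-1$, which
proves \eqref{eq:main}. By \eqref{eq:model}, each $\varepsilon_j$ in $\xi$ has
conditional mean $0$ and conditional variance $v_j$. Its coefficient is
determined by $\G$, and the two remaining claims follow.
\end{proof}

\subsection{Failure of the published adjustment}\label{app:false}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Since $f=f_0+\Delta\bar Y$ and $f_0>0$, we have $\Delta\bar Y/f<1$. Since
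$\bar Y\le1/2$, we have $0<a+b\bar Y/(1-\bar Y)\le a+b$. The term subtracted in
\eqref{eq:DM} is the product of these two quantities, so it is less than $a+b$.
Thus $D_M>1$. By \eqref{eq:plain}, the conditional bias is $B$, and $B\ne0$ when
$\Delta\neq0$.
\end{proof}

The bracket in \eqref{eq:DM} is obtained in Appendix C.3 of \cite{D} as
$1+\cov(I,Y^\star-Y)/\cov(I,Y)$. Both covariances are miscalculated there:
\begin{center}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc}
 & Value in \cite{D} & Correct conditional mean\\ \hline
$\cov(I,Y)$ & $(1-\bar Y)f$ & $\Delta\bar Y(1-\bar Y)$\\
$\cov(I,Y^\star-Y)$ & $-\Delta\bar Y\{a(1-\bar Y)+b\bar Y\}$
 & $-(a+b)\Delta\bar Y(1-\bar Y)$
\end{tabular}
\smallskip
\end{center}
The first correct value is $f_1\bar Y-f\bar Y$. The second follows from
$E(Y_j^\star-Y_j\mid\G)=a-(a+b)Y_j$, applied to the hypothetical results of the
untested as well. With these values the bracket is $1-a-b$, and it cancels the
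factor $1/c$.

\section{Asymptotic derivations}\label{app:asym}

\begin{proof}[Proof of Lemma~\ref{lem:asym}]
Implied constants depend only on $C$ and the dimension of $X$. Put
\[
\hat H=\frac1n\av{d\pi(1-\pi)XX^\top},\qquad
\hat G=\frac1N\sum_j\frac{I_j(1-\pi_j)(e_j+\varepsilon_j)X_j}{\pi_j}.
\]
Let $Z$ be the vector that lists the entries of
\begin{gather*}
T,\quad S,\quad Q,\quad \hat H-H,\quad \hat G-G,\quad \hat a-a,\quad\hat b-b,\\
\frac1N\av{d}-1,\qquad \frac1N\sum_j\frac{I_j}{\pi_j}-1,\qquad
\frac1N\sum_j\frac{I_jU_j}{\pi_j}-\bar Y .
\end{gather*}
Clearly $\Lambda=O(|Z|)$. We show that $\|Z\|_4=O(r)$ and that, for every
realization,
\begin{equation}\label{eq:det}
\hat\mu-\bar Y-\Lambda=O(|Z|^2).
\end{equation}
These give the two norm bounds, and hence the rate. The standard deviations of
$\hat\mu$ and $\Lambda$ are then $O(r)$ and differ by $O(r^2)$, which gives the
variance expansion.

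\smallskip\noindent\emph{Moments.}
Suppose $\zeta_1,\dots,\zeta_N$ are independent, with $|\zeta_j|=O(1/n)$ and
$E|\zeta_j|=O(1/N)$. Then $\sum_j\var\zeta_j=O(1/n)$, and
\begin{equation}\label{eq:fourth}
E\Bigl\{\sum_j(\zeta_j-E\zeta_j)\Bigr\}^4
\le\sum_jE(\zeta_j-E\zeta_j)^4+3\Bigl(\sum_j\var\zeta_j\Bigr)^2=O(n^{-2}).
\end{equation}
This applies to each sum over tested individuals at a single time. With $n_a$ or
$n_b$ in place of both $n$ and $N$, it applies to $\hat a$ and $\hat b$. The sums
involving $d$ are covered by (A3), because $N\pi_{jl}/n$ is bounded. Minkowski's
inequality extends these bounds to averages over time. Every entry of $Z$ has
mean zero except those of $S$ and $Q$, whose means are bounded by $\beta$. Hence
$\|Z\|_4=O(r)$.

\smallskip\noindent\emph{The fitted weights.}
Suppose $|Z|\le\delta$, for a sufficiently small constant $\delta>0$. The function
$S(\theta)=n^{-1}\av{\{I-d\pi(\theta)\}X}$ is the gradient of the scaled log
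pseudo-likelihood. That objective is strictly concave: its Hessian is negative
semidefinite, has the same null space at every $\theta$, and equals the negative
definite matrix $-\hat H$ at $\theta_0$. Since
$|\expit''(z+s)|\le e^{|s|}\expit(z)$ and $n^{-1}\av{d\pi}=O(1)$, Taylor's theorem
gives, for $|u|\le1$,
\begin{equation}\label{eq:score}
S(\theta_0+u)=S-Hu+O(|Z||u|+|u|^2).
\end{equation}
If $Z\ne0$, then on the sphere $|u|=2C|Z|$ we have
$u^\top S(\theta_0+u)\le-2C|Z|^2+O(|Z|^3)<0$. The maximum over the enclosed ball
is therefore interior, and it is the unique root $\hat\theta$. If $Z=0$, then
$\hat\theta=\theta_0$. In either case \eqref{eq:score} shows that
$u=\hat\theta-\theta_0$ equals $H^{-1}S+O(|Z|^2)$. The logistic form now gives
\[
W_j=\frac{\pi_j+(1-\pi_j)e^{-X_j^\top u}}{\pi_j}
=\frac{1-(1-\pi_j)X_j^\top H^{-1}S+O(|Z|^2)}{\pi_j}.
\]
Summing over the tested individuals, and using $\hat G=G+O(|Z|)$,
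\[
\frac1N\sum_jI_jW_j(e_j+\varepsilon_j)=T-G^\top H^{-1}S+O(|Z|^2),
\qquad \frac1N\sum_jI_jW_j=1+O(|Z|).
\]
Likewise, $\bar U_W=\sum_jI_jW_jU_j/\sum_jI_jW_j$ equals $\bar Y+O(|Z|)$.

\smallskip\noindent\emph{The estimator.}
From $Y_j^\star=a+cU_j$ we get
$\hat c(\hat U_j-U_j)=(\hat b-b)U_j-(\hat a-a)(1-U_j)$. So, before clipping, we
have the exact identity
\[
\hat\mu-\bar Y=\frac{Q}{N^{-1}\av d}
+\frac{\sum_jI_jW_j(e_j+\varepsilon_j)}{\sum_jI_jW_j}
+\frac{(\hat b-b)\bar U_W-(\hat a-a)(1-\bar U_W)}{\hat c}.
\]
As $N^{-1}\av d=1+O(|Z|)$ and $\hat c=c+O(|Z|)$, the right side is
$\Lambda+O(|Z|^2)$. For small $\delta$ the denominators are nonzero and clipping
has no effect. This proves \eqref{eq:det} when $|Z|\le\delta$. When $|Z|>\delta$,
it follows from $|\hat\mu-\bar Y|\le2$ and $\Lambda=O(|Z|)$.
\end{proof}

\begin{remark}[Other time weights]
The term $\av{dm}/\av d$ may use any nonnegative time weights that sum to one,
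such as a point mass at $t$. Use those weights in $Q$ and in the second term of
$\beta$, and add the corresponding entry $N^{-1}\av d-1$ to $Z$. The proof is
otherwise the same.
\end{remark}

\begin{remark}[Sandwich form]
Take $m=0$ and $a,b>0$. At the true parameters, the stacked estimating function
of \cite[Lemma 4.1]{D} is
\[
\Phi=\Bigl(cT,\ \frac nN S^\top,\ \frac{\hat a-a}{a(1-a)},\
\frac{\hat b-b}{b(1-b)}\Bigr)^{\!\top}.
\]
Let $J$ be minus its expected derivative in $(\mu,\theta,a,b)$. The first row of
$J$ is $(c,\,cG^\top,\,1-\bar Y,\,-\bar Y)$. Its only other nonzero blocks are the
diagonal ones $(n/N)H$, $1/\{a(1-a)\}$ and $1/\{b(1-b)\}$. By back substitution,
$\Lambda$ is the first entry of $J^{-1}\Phi$. Thus $\var(\Lambda)$ is the first
diagonal entry of $J^{-1}\var(\Phi)J^{-\top}$.
\end{remark}

\end{document}
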